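# Approximation Thresholds for Coflow-Level Scheduling with Precedence Constraints and Topology-Dependent Workloads in Continuous Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the total weighted completion time of $n$ precedence-constrained coflows on $m$ identical network cores, where each coflow must use a single core. Workloads are topology-dependent: no port load decreases along an arc of the precedence graph. For these instances Chen obtained the ratio $4\chi m+1$ when weights do not increase along arcs, and $O(Rm\chi)$ otherwise. Here $\chi$ is the depth of the graph and $R$ is the ratio of the largest weight to the smallest.

We determine the best possible ratios when transmissions may be preempted at arbitrary times. With non-increasing weights the threshold is exactly $4m$: we give a $4m(1+\varepsilon)$-approximation, and we prove that $4m-\varepsilon$ is NP-hard for every fixed $m$. With general weights the threshold is $(2\pm o(1))m\ln R$ as $R\to\infty$, assuming $\mathrm P\ne\mathrm{NP}$. On one core, unless NP has quasi-polynomial-time algorithms, the threshold is $(2\pm o(1))\ln n$ for unrestricted weights, and $(1\pm o(1))\ln n$ for the makespan without release times. All lower bounds hold for disjoint chains, and also in slotted time. In slotted time we obtain the ratio $4m+O(\sqrt m)$ for non-increasing weights.

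## 1 Introduction

A data-parallel application alternates between computation and communication. Each communication stage consists of many flows between servers and ends only when its last flow ends. Such a group of flows is called a coflow [1]. Later stages use the output of earlier ones, so coflows are subject to precedence constraints. A data center may also carry the traffic on several parallel network cores. In *coflow-level* scheduling each coflow is assigned to one core. In *flow-level* scheduling each flow is assigned separately.

Chen [2] introduced two conditions that tie the data to the precedence graph. Workload sizes are topology-dependent (TDWS) if the load on every port is non-decreasing along every arc. Weights are topology-dependent (TDW) if they are non-increasing along every arc, as unit weights are. In [2] these conditions serve to control the dual variables of a primal-dual algorithm, and every resulting ratio is proportional to the depth $\chi$.

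This paper asks what the two conditions are worth: *what is the best ratio that a polynomial-time algorithm can achieve under them?* Table 1 gives the answer for coflow-level scheduling. On one core, the thresholds $4$ and $\ln n$ coincide with those of min-sum set cover [19] and set cover [21].

**Table 1: Theoretical results.** All rows concern coflow-level scheduling under TDWS. The new upper bounds are for continuous time.

| Objective and further assumptions | Chen [2] | Upper bound | Lower bound | Theorems |
|---|---|---|---|---|
| $\sum w_kC_k$, TDW | $4\chi m+1$ | $4m(1+\varepsilon)$ | $4m-\varepsilon$ | 3.3, 5.3 |
| $\sum w_kC_k$, weight ratio $R\to\infty$ | $4R\chi m+R$ | $(2+o(1))m\ln R$ | $(2-o(1))m\ln R$ | 4.3, 5.4 |
| $\sum w_kC_k$, any weights, $m=1$ | $4R\chi+R$ | $(2+o(1))\ln n$ | $(2-\varepsilon)\ln n$ | 4.4, 5.5 |
| Makespan, $m=1$, no release times | – | $1+\ln n$ | $(1-\varepsilon)\ln n$ | 4.5, 5.5 |

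The first two lower bounds assume $\mathrm P\neq\mathrm{NP}$ and hold for fixed $m$ and $R$. The last two assume $\mathrm{NP}\not\subseteq\mathrm{QP}$, where QP is deterministic quasi-polynomial time. The number of ports is part of the input.

### 1.1 Related Work

For one core without precedence constraints, Qiu *et al.* [5] gave the first constant ratio. Ahmadi *et al.* [6] and Shafiee and Ghaderi [7] obtained $4$ without release times and $5$ with them. After work of Rohwedder and Schnaars [8], Cherniavskii *et al.* [9] reached $2.77$ and $3.17$ in slotted time. A ratio of $2-\varepsilon$ is NP-hard [10], and this is the lower bound quoted in [2]. For coflow-level scheduling on $m$ cores without precedence constraints, Chen [4] obtained $4m$, or $4m+1$ with release times.

For multi-stage jobs on one core with $N$ servers, Tian *et al.* [11] obtained the ratio $O(N)$. Shafiee and Ghaderi [12] obtained $O(\mu\log N/\log\log N)$, where $\mu$ is the largest number of coflows in a job. Chen [3] gave an LP-based ratio of $(4m+1)\chi$ for coflow-level scheduling with precedence constraints. Guruswami, Ren and Tang [13] recently ruled out every constant ratio for the makespan of precedence-constrained jobs on dedicated machines, unless $\mathrm P=\mathrm{NP}$. Their instances do not satisfy TDWS.

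Our proofs use several earlier ideas.

- Letting a blocked job pass its share of the capacity to an available predecessor is a device from non-clairvoyant machine scheduling [16, 17].
- The rates in Section 3 come from the kernel $2/t$ that Bansal *et al.* [18] use for min-sum set cover.
- Section 4 stretches time by $1/\alpha$ and averages over $\alpha$, as in Queyranne and Sviridenko [20].
- Encoding a coloring problem by one resource per clique or hyperedge comes from vector scheduling [15]. Passing the classes of a balanced coloring [14] through consecutive layers appears in [13]. Our addition is a family of monotone load profiles for which the resulting gaps match the algorithms.

### 1.2 Our Contributions

All results concern instances that satisfy TDWS. The algorithms are deterministic, and those for weighted completion time allow release times.

- Under TDW, we give a $4m(1+\varepsilon)$-approximation in continuous time. It also runs online if no coflow is released before its predecessors. In slotted time we obtain $4m+12\sqrt m+13$ offline.
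- For general weights, we obtain $2m\ln R+O(m(1+\ln R)^{2/3})$ and $(2+o(1))m\ln n$ in continuous time.
- For coflow-level scheduling with any fixed $m$, it is NP-hard to improve the constant in $4m$, even with unit weights, or the leading constant in $2m\ln R$.
- On one core in continuous time, assuming $\mathrm{NP}\not\subseteq\mathrm{QP}$, the ratio $2\ln n$ is asymptotically optimal for unrestricted weights. So is the ratio $\ln n$ for the makespan without release times.

### 1.3 Organization

Section 2 defines the model. Section 3 treats topology-dependent weights, and Section 4 treats general weights. Section 5 proves the lower bounds, and Section 6 concludes. The appendices contain a hypergraph construction and the slotted version of the first algorithm.

## 2 Notation and Preliminaries

The network has $N$ sources, $N$ destinations and $m$ identical $N\times N$ switches, called cores. We refer to a source or a destination as a *port*. Coflow $k$ has a weight $w_k>0$, an integer release time $r_k\ge0$, and a nonzero demand matrix $(d_{i,j,k})$ with nonnegative integer entries. Its load $L_{p,k}$ on port $p$ is the corresponding row or column sum.

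We write $a\prec k$ if the precedence graph has a directed path from $a$ to $k$. In that case $a$ is a *predecessor* of $k$ and must finish before any data of $k$ is sent. We write $a\preceq k$ if $a\prec k$ or $a=k$. The conditions of [2] are

$$
\begin{aligned}
\text{(TDWS)}\quad & L_{p,a}\le L_{p,k} &&\text{for all ports } p \text{ and all } a\prec k,\\
\text{(TDW)}\quad & w_a\ge w_k &&\text{for all } a\prec k.
\end{aligned}
$$

A schedule assigns every coflow to one core. At each moment, each core transmits a matching of flows at unit rate. In *continuous time* the matching may change at any moment, and in *slotted time* it may change only at integer times. Unless stated otherwise, time is continuous and scheduling is at coflow level.

We describe continuous-time schedules by piecewise constant flow rates that sum to at most $1$ at every port of every core. By the Birkhoff–von Neumann theorem, each interval of constant rates can be replaced in polynomial time by a sequence of matchings that sends the same data within that interval.

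**Table 2: Notation.**

| Symbol | Meaning |
|---|---|
| $C_k$ | Completion time of coflow $k$ |
| $OPT$ | Optimal value of $\sum_k w_kC_k$ |
| $\chi$ | Number of coflows on a longest path |
| $R$ | $\max_k w_k/\min_k w_k$ |
| $R_G$ | $\max\{w_k/w_a : a\preceq k\}$, so $1\le R_G\le R$ |
| $H_n$ | $1+\frac12+\dots+\frac1n$ |

## 3 Approximation Algorithm for Topology-Dependent Workloads and Weights

Fix a rational $\varepsilon\in(0,\frac12]$. For $q\ge0$ let $t_q=\frac12(1+\varepsilon)^q$ and $\delta_q=t_q-t_{q-1}$, where $t_{-1}=0$. Let $Q$ be the least index with $t_Q\ge\max_k r_k+\sum_{i,j,k}d_{i,j,k}$. The variable $z_{k,q}\in[0,1]$, for $0\le q\le Q$, indicates that coflow $k$ is complete by time $t_q$.

$$
\begin{aligned}
\min\quad & \sum_k w_k\sum_{q=0}^{Q}\delta_q(1-z_{k,q}) &&&& (1)\\
\text{s.t.}\quad & \sum_k L_{p,k}z_{k,q}\le m t_q && \forall p,q && (1a)\\
& z_{k,q}\le z_{a,q} && \forall a\prec k,\ \forall q && (1b)\\
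& z_{k,q}=0 && \text{if } t_q<r_k+1 && (1c)\\
& z_{k,Q}=1 && \forall k && (1d)
\end{aligned}
$$

Constraint (1c) gives $z_{k,0}=0$. For $q>Q$ we set $z_{k,q}=1$, which preserves the constraints.

All our algorithms give each coflow $k$ a piecewise constant *budget rate* $u_k(t)\ge0$. The rates are *admissible* if, at all times $t$,

- (B1) $\sum_k L_{p,k}u_k(t)\le1$ for every port $p$, and
- (B2) $u_k(t)>0$ implies $t\ge r_a$ for every $a\preceq k$.

Algorithm 1 turns admissible rates into a schedule on a single core.

> **Algorithm 1: Budget-Forwarding**
>
> At time $0$, and whenever a coflow finishes or a budget rate changes:
>
> 1. Every unfinished coflow $k$ chooses a *target* $a(k)$, which is any minimal element of $\{a\preceq k: a\text{ is unfinished}\}$.
> 2. Set $x_a(t)=\sum_{k\text{ unfinished}:\,a(k)=a}u_k(t)$.
> 3. Send every flow $(i,j,a)$ at rate $x_a(t)\,d_{i,j,a}$.

All flows of $a$ progress in proportion, and $a$ finishes when $\int x_a\,dt$ reaches $1$. The algorithm of this section uses the following rates.

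> **Algorithm 2: Budgets for Topology-Dependent Weights**
>
> 1. Solve linear program (1), and let $\Lambda=2m(1+\varepsilon)$.
> 2. For $t\in[\Lambda t_{q-1},\Lambda t_q)$, set $u_k(t)=z_{k,q}/(mt_q)$.
> 3. Run Algorithm 1.

### 3.1 Analysis

**Lemma 3.1.** *The optimal value of (1) is at most $OPT$.*

*Proof.* Take any schedule, and delete all periods after the last release time in which nothing is sent. The result ends by $t_Q$. Let $C_k^*$ be its completion times, and put $z_{k,q}=\mathbf 1[C_k^*\le t_q]$.

A port carries at most $m$ units per unit of time, which gives (1a). Precedence gives (1b), and $C_k^*\ge r_k+1$ gives (1c). Finally, $\sum_q\delta_q(1-z_{k,q})$ is the largest $t_q$ below $C_k^*$. ∎

**Lemma 3.2.** *Assume TDWS. With admissible rates, Algorithm 1 respects the capacities, the release times and the precedence constraints. Moreover, if numbers $\varphi_k$ satisfy $\varphi_a\ge\varphi_k$ whenever $a\prec k$, then at every time $t$,*

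$$
\sum_{k\text{ unfinished}}\varphi_k u_k(t)\le\sum_a\varphi_a x_a(t). \tag{2}
$$

*Proof.* A target has no unfinished predecessor. By (B2), it has been released if it receives a positive rate. By TDWS and (B1), the total rate at port $p$ is

$$
\sum_a L_{p,a}x_a(t)=\sum_{k\text{ unfinished}}L_{p,a(k)}u_k(t)\le\sum_kL_{p,k}u_k(t)\le1 .
$$

Inequality (2) follows from the same identity with $\varphi$ in place of $L_p$, since $\varphi_{a(k)}\ge\varphi_k$. ∎

Algorithm 1 takes polynomial time whenever the budget rates have polynomially many pieces before it ends. Indeed, there are only $n$ completions. The event times solve a triangular linear system whose coefficients are $0$, $1$ or sums of budget rates, so they have polynomial bit length.

**Theorem 3.3.** *Assume TDWS and TDW. In continuous time, Algorithm 2 is a deterministic $4m(1+\varepsilon)$-approximation for coflow-level scheduling with release times. Its running time is polynomial in the input size and $1/\varepsilon$.*

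*Proof.* Condition (B1) is (1a). Suppose $u_k(t)>0$ in the $q$-th interval. Then $q\ge1$, and (1b) and (1c) give $r_a<t_q\le\Lambda t_{q-1}\le t$ for all $a\preceq k$. So (B2) holds.

In each interval with $q>Q$, a coflow that stays unfinished spends a budget of $2\varepsilon$. The total budget spent is $n$, so the algorithm ends after $Q+O(n/\varepsilon)$ intervals.

Put $\zeta_k(t)=z_{k,q}$ for $t\in[\Lambda t_{q-1},\Lambda t_q)$. The choice of $\Lambda$ gives $t\,u_k(t)\ge2\zeta_k(t)$. By TDW we may apply (2) with $\varphi_k=w_kt$. Integrating over time,

$$
2\sum_kw_k\int_0^{C_k}\zeta_k(t)\,dt\;\le\;\sum_aw_a\int_0^{C_a}t\,x_a(t)\,dt\;\le\;\sum_aw_aC_a . \tag{3}
$$

Subtract the two ends of (3) from $2\sum_kw_kC_k$ and use Lemma 3.1:

$$
\sum_kw_kC_k\le2\sum_kw_k\int_0^{C_k}(1-\zeta_k(t))\,dt\le2\Lambda\sum_kw_k\sum_q\delta_q(1-z_{k,q})\le4m(1+\varepsilon)\,OPT.\qquad∎
$$

**Corollary 3.4.** *Under the assumptions of Theorem 3.3, suppose that $r_a\le r_k$ whenever $a\prec k$. Suppose also that each coflow is revealed only at its release time, together with its demands, weight and predecessors. Then Algorithm 2 can be run online and is $4m(1+\varepsilon)$-competitive.*

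*Proof.* No constraint of (1) links different values of $q$, so (1) splits into one program for each $q$. The $q$-th program involves only coflows released before $t_q\le\Lambda t_{q-1}$, and can be solved when it is needed. The index $Q$ need not be known, because for $q\ge Q$ the all-ones vector is the unique optimum even without (1d). ∎

The next result is proved in Appendix B.

**Theorem 3.5.** *Assume TDWS and TDW. In slotted time, coflow-level scheduling with release times has a deterministic polynomial-time $(4m+12\sqrt m+13)$-approximation.*

## 4 Approximation Algorithm for Topology-Dependent Workloads and General Weights

Without TDW, a heavy coflow may spend its budget on many light predecessors. We compensate by stretching time by about $\ln R_G$. To obtain the right leading constant, we distinguish coflows that run entirely inside an interval $[t_{q-1},t_q]$ from those that cross its left end.

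For $1\le q\le Q$, a new variable $s_{k,q}$ indicates that $k$ starts before $t_{q-1}$ and finishes by $t_q$. Linear program (4) consists of (1) and the constraints

$$
\begin{aligned}
& z_{k,q-1}\le s_{k,q}\le z_{k,q} && \forall k,q && (4a)\\
& s_{k,q}\le z_{a,q-1} && \forall a\prec k,\ \forall q && (4b)\\
& \sum_kL_{p,k}(z_{k,q}-s_{k,q})\le m\delta_q && \forall p,q && (4c)
\end{aligned}
$$

The indicator solution from Lemma 3.1, extended in this way, satisfies (4a) and (4b). It satisfies (4c) because $z_{k,q}-s_{k,q}=1$ means that all of $k$ is sent within $[t_{q-1},t_q]$. Hence the optimal value $LP$ of (4) is at most $OPT$.

For $q>Q$ set $s_{k,q}=1$. Constraints (4a) and (4b) imply $s_{k,q}\le s_{a,q}$ whenever $a\prec k$.

Given an optimal solution and $\alpha\in(0,1]$, define

$$
W_q(\alpha)=\sum_{k:\,z_{k,q}<\alpha}w_k,\qquad S(\alpha)=\sum_{q\ge0}\delta_qW_q(\alpha).
$$

Since $\int_0^1S(\alpha)\,d\alpha=LP$, some $\alpha$ satisfies $S(\alpha)/\alpha\le2LP$. The function $S$ is constant on $(z,z']$ for consecutive values $z<z'$ of the variables $z_{k,q}$. So $S(\alpha)/\alpha$ is minimized at one of these values.

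> **Algorithm 3: Budgets for General Weights**
>
> 1. Solve (4) and choose $\alpha$ to minimize $S(\alpha)/\alpha$. Set
> $$\Gamma=\frac{\lceil\ln(R_G/\varepsilon)\rceil}{1-\varepsilon},\qquad \theta=\frac\Gamma\alpha,\qquad \eta=\varepsilon\alpha,\qquad \Lambda=\frac m\alpha\Big(\Gamma+\frac{3(1+\varepsilon)}{\varepsilon^2}\Big).$$
> 2. Use zero rates before time $\Lambda t_0$. For $q\ge1$, *round* $q$ is $[\Lambda t_{q-1},\Lambda t_q)$. It has two phases:
>    - Phase A has length $3mt_q/\eta$ and rates $u_k=z_{k,q}/(mt_q)$.
>    - Phase B has length $\theta m\delta_q$ and rates $u_k=(z_{k,q}-s_{k,q})/(m\delta_q)$.
> 3. Run Algorithm 1.

The two lengths add up to $\Lambda\delta_q$, because $t_q=(1+\varepsilon)\delta_q/\varepsilon$. Condition (B1) follows from (1a) and (4c), and (B2) follows as in Theorem 3.3. Every round after round $Q$ finishes at least one coflow, so there are at most $Q+n$ rounds.

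### 4.1 Analysis

Let $\hat w_k=\max\{w_l:k\preceq l\}$. These weights are non-increasing along arcs, and $w_k\le\hat w_k\le R_Gw_k$. Let $\rho_k(t)\in[0,1]$ be the unsent fraction of coflow $k$ at time $t$. Write $W_q=W_q(\alpha)$ and $\psi(y)=e^{\theta\min\{y,\alpha\}}$.

We use two potentials:

$$
\Phi_q=\sum_k\hat w_k\,\psi(z_{k,q})\,\rho_k(\Lambda t_q),\qquad
\Psi_q=\sum_{k\in U_q}\hat w_k\,\psi(s_{k,q}).
$$

Here $U_q$ is the set of coflows that are unfinished after Phase A of round $q$.

**Lemma 4.1.** *Let $I_q=e^{\theta\eta}R_GW_q$. For every $q\ge1$,*

$$
\Psi_q\le\tfrac12\Phi_{q-1}+I_{q-1}\qquad\text{and}\qquad\Phi_q\le\Psi_q .
$$

*Proof.* Consider Phase A. If $s_{k,q}<\eta$, then $z_{k,q-1}<\alpha$ by (4a). So such coflows contribute at most $I_{q-1}$ to $\Psi_q$.

Now let $k\in U_q$ have $s_{k,q}\ge\eta$. It spends a budget of $3z_{k,q}/\eta\ge3$ during the phase. Since it does not finish, it spends less than $1$ on itself, and hence at least $2$ on its predecessors. By (4b), every predecessor $a$ satisfies

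$$
\hat w_a\psi(z_{a,q-1})\ge\hat w_k\psi(s_{k,q}).
$$

Coflow $a$ receives at most $\rho_a(\Lambda t_{q-1})$ in total during the phase. Therefore twice the contribution of these coflows $k$ is at most $\Phi_{q-1}$. This proves the first inequality.

During Phase B, let $P_k(t)$ increase linearly from $s_{k,q}$ to $z_{k,q}$, and put $\varphi_k(t)=\hat w_k\psi(P_k(t))$. Then $\varphi_a(t)\ge\varphi_k(t)$ whenever $a\prec k$. Also $P_k'=u_k/\theta$, so $0\le\varphi_k'\le u_k\varphi_k$. Outside finitely many points, (2) gives

$$
\frac{d}{dt}\sum_k\varphi_k\rho_k\le\sum_{k\text{ unfinished}}\varphi_ku_k-\sum_a\varphi_ax_a\le0 .
$$

The sum $\sum_k\varphi_k\rho_k$ is at most $\Psi_q$ at the start of the phase, and it equals $\Phi_q$ at the end. ∎

**Lemma 4.2.** *Under TDWS, the schedule of Algorithm 3 satisfies $\sum_kw_kC_k\le(1+17\varepsilon)\Lambda S(\alpha)$.*

*Proof.* The objective is the time integral of the unfinished weight. Up to time $\Lambda t_1$ this weight is at most $W_0=\sum_kw_k$.

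Suppose that $k$ is unfinished at some time in round $q+1$, where $q\ge1$. Then $k\in U_q$, and either $z_{k,q-1}<\alpha$ or $\psi(s_{k,q})=e^{\theta\alpha}$. Hence

$$
\frac1\Lambda\sum_kw_kC_k\le\Big(t_1W_0+\sum_{q\ge1}\delta_{q+1}W_{q-1}\Big)+e^{-\theta\alpha}\sum_{q\ge1}\delta_{q+1}\Psi_q .
$$

The term in parentheses equals $(1+\varepsilon)^2S(\alpha)\le(1+3\varepsilon)S(\alpha)$.

Since $\Phi_0=\sum_k\hat w_k\le I_0$, Lemma 4.1 gives $\Psi_q\le3\sum_{i=0}^{q-1}2^{i-q}I_i$. Also $\delta_{q+1}\le(3/2)^{q-i+1}\delta_i$ for $0\le i<q$. Therefore

$$
\sum_{q\ge1}\delta_{q+1}\Psi_q\le\frac92\sum_{i\ge0}\delta_iI_i\sum_{d\ge1}\Big(\frac34\Big)^d\le14\sum_{i\ge0}\delta_iI_i .
$$

Finally, $e^{-\theta\alpha}I_i=e^{-(1-\varepsilon)\Gamma}R_GW_i\le\varepsilon W_i$. So the last term is at most $14\varepsilon S(\alpha)$. ∎

**Theorem 4.3.** *Assume TDWS. In continuous time, coflow-level scheduling with release times has a deterministic polynomial-time algorithm with ratio*

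$$
2m\ln R_G+O\big(m(1+\ln R_G)^{2/3}\big).
$$

*In particular, the ratio is at most $(2+o(1))m\ln R$ as $R\to\infty$.*

*Proof.* By Lemma 4.2 and $S(\alpha)/\alpha\le2\,OPT$, the ratio is at most

$$
2m(1+17\varepsilon)\Big(\Gamma+\frac{3(1+\varepsilon)}{\varepsilon^2}\Big).
$$

Take $\varepsilon=1/\lceil(8+\ln R_G)^{1/3}\rceil$. ∎

**Theorem 4.4.** *Assume TDWS. In continuous time, coflow-level scheduling with arbitrary weights and release times has a deterministic polynomial-time $(2+o(1))m\ln n$-approximation.*

*Proof.* Let $n\ge3$ and $\beta=1/\lceil n\ln n\rceil$. Put $\tilde w_a=w_a+\beta\sum_{k\succ a}w_k$. Every feasible schedule has $C_a\le C_k$ for $a\prec k$, so

$$
\sum_kw_kC_k\le\sum_k\tilde w_kC_k\le(1+\beta n)\sum_kw_kC_k .
$$

For $a\prec k$ we have $\tilde w_a\ge\beta\sum_{l\succeq k}w_l\ge\beta\tilde w_k$. Thus the new weights have $R_G\le1/\beta$. Apply Theorem 4.3 to them. ∎

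Constant budget rates suffice for the makespan.

**Theorem 4.5.** *Assume TDWS and no release times, and let $\Delta=\max_p\sum_kL_{p,k}$. Algorithm 1 with $u_k\equiv1/\Delta$ gives a continuous-time schedule of makespan at most $H_n\Delta$. For $m=1$ this is an $H_n$-approximation.*

*Proof.* The rates are admissible. The quantity $Y=\sum_k\rho_k$ starts at $n$. At least $\lceil Y\rceil$ coflows are unfinished, so $Y$ decreases at rate at least $\lceil Y\rceil/\Delta$. It therefore falls from $i$ to $i-1$ in time at most $\Delta/i$. On one core, every schedule needs time $\Delta$. ∎

## 5 Hardness of Approximation

We reduce from a balanced coloring problem. For constant $c$, Guruswami and Lee [14] proved hardness of this kind with a stronger balance condition. We also need growing $c$, so Appendix A proves the following version. An *edge* here is a $g$-tuple of vertices, with repetitions allowed.

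**Lemma 5.1.** *Let $c\ge2$ be a power of two. From a 3SAT formula of size $M$ one can construct, in time $M^{O(\log c)}2^{\mathrm{poly}(c)}$, a vertex set $X$ with $|X|\le(Mc)^{O(\log c)}$ and a family of edges of length $g=\mathrm{poly}(c)$. Every vertex lies in an edge, and the following hold.*

1. *If the formula is satisfiable, then $X$ has a coloring with $c$ classes of equal size in which each color occupies at most a $(1+\frac1c)\frac1c$ fraction of the positions of each edge.*
2. *Otherwise, every set of at least $|X|/c$ vertices contains all entries of some edge.*

The scheduling instance has three parameters:

- a number of *levels* $\ell$;
- positive integer level sizes $n_1,\dots,n_\ell$;
- integer *speeds* $1\le\nu_1\le\dots\le\nu_\ell$.

Define

$$
\lambda_j=\frac1{n_1\nu_1+\dots+n_j\nu_j},\qquad\sigma_j=n_j\lambda_j\le1 .
$$

For each $x\in X$, create a chain of coflows. It begins with $n_\ell$ coflows of level $\ell$, continues with $n_{\ell-1}$ coflows of level $\ell-1$, and so on. Level $1$ comes last. All release times are zero.

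For each edge $e$ and each $p\in\{1,\dots,\ell\}$, create a *link* $(e,p)$, consisting of a source and a destination of its own. Let $\mu_e(x)$ be the fraction of the positions of $e$ occupied by $x$. Each level-$j$ coflow of chain $x$ sends $\lambda_p\mu_e(x)$ on every link $(e,p)$ with $p\ge j$. Later coflows in a chain use more links and keep the same loads on the earlier ones. So TDWS holds.

### 5.1 Analysis

Fix $\eta\in(0,1)$, and let $c$ be the least power of two with $c\ge2m\ell^3/\eta^2$.

**Lemma 5.2.**

1. *If the formula is satisfiable, there is a schedule in which, for every $j$, every chain finishes level $j$ by time $\frac1{m\nu_j}+\eta$. Averaged over the chains, this finishing time is at most $\frac1{2m\nu_j}+\eta$.*
2. *Suppose that the formula is unsatisfiable, and that $m=1$ or all $n_j=1$. Then in every schedule, at least $(1-\eta)|X|$ chains finish each level $j$ no earlier than $\sum_{i\ge j}\sigma_i-\eta$.*

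*Proof.* (1) Number the colors $1,\dots,c$. Assign the chains of color $\gamma$ to core $\gamma\bmod m$, and give them the index $i=\lceil\gamma/m\rceil$. Put

$$
T_j=\frac{1+1/c}{c\,\nu_j},\qquad o_j=\sum_{j'>j}T_{j'} .
$$

The chains of index $i$ run level $j$ during $[o_j+(i-1)T_j,\ o_j+iT_j]$. The $n_j$ coflows of that level run one after another, each at uniform rates for time $T_j/n_j$.

Level $j+1$ ends at $o_j+(i-1)T_{j+1}$, and $T_{j+1}\le T_j$. So the precedence constraints hold.

On each core, at most one color runs level $j$ at any moment. That color uses link $(e,p)$ only if $j\le p$, and then at total rate at most

$$
\lambda_p\cdot\frac{1+1/c}{c}\cdot\frac{n_j}{T_j}=\lambda_pn_j\nu_j .
$$

These bounds sum to $1$ over $j\le p$, so the capacities hold.

We have $o_j+T_j\le2\ell/c\le\eta$ and $i-1\le(\gamma-1)/m$. Hence color $\gamma$ finishes level $j$ by time

$$
\eta+\frac{(\gamma-1)(c+1)}{c^2\,m\nu_j}.
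$$

Taking the maximum and the average over $\gamma$ gives the two bounds.

(2) Put $\xi=\eta/\ell$. Call a chain *hurried at level $j$* if that level starts before time $\ell$ and lasts less than $\sigma_j-\xi$. By hypothesis, one level of one chain uses a single core. Group the chains hurried at level $j$ by this core and by $\lfloor\text{start time}/\xi\rfloor$. There are at most $2m\ell^2/\eta$ groups.

Suppose that a group has at least $|X|/c$ chains. Then it contains an edge $e$. The level-$j$ coflows of the chains in $e$ send a total of $n_j\lambda_j=\sigma_j$ on link $(e,j)$. They do so on one core, within an interval shorter than $\sigma_j$, which is impossible.

So at most $2m\ell^3|X|/(\eta c)\le\eta|X|$ chains are hurried at some level. Take any other chain and any $j$. If some level $i\ge j$ starts at time $\ell$ or later, the bound holds because $\sum_i\sigma_i\le\ell$. Otherwise the levels $i\ge j$ run one after another and last at least $\sigma_i-\xi$ each. ∎

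To obtain integer demands, multiply all sizes and times by $g(c+1)c^2\prod_j(n_j\nu_j/\lambda_j)$. The breakpoints of the schedule in part (1) become integers. So do the amounts that each flow sends between consecutive breakpoints. Different links share no ports, so each link can send these amounts one after another. Thus the theorems below hold in both continuous and slotted time.

**Theorem 5.3.** *For all fixed $m\ge1$ and $\varepsilon>0$, it is NP-hard to approximate coflow-level scheduling under TDWS and TDW within $4m-\varepsilon$. This holds with unit weights, no release times, and disjoint chains of bounded length.*

*Proof.* Take $n_j=1$, $\nu_j=j$ and unit weights. Then $\sigma_j=\frac2{j(j+1)}$, and

$$
\sum_{j=1}^\ell\sum_{i\ge j}\sigma_i=\sum_{i=1}^\ell i\,\sigma_i=2(H_{\ell+1}-1).
$$

By Lemma 5.2,

$$
\frac{OPT}{|X|}\le\frac{H_\ell}{2m}+\ell\eta\quad\text{if the formula is satisfiable,}
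$$

$$
\frac{OPT}{|X|}\ge(1-\eta)\big(2H_{\ell+1}-2-\ell\eta\big)\quad\text{otherwise.}
$$

With $\eta=1/\ell$, the ratio of the two bounds tends to $4m$ as $\ell\to\infty$. For fixed $\ell$ the number $c$ is constant, so the reduction takes polynomial time. ∎

**Theorem 5.4.** *For all fixed integers $m\ge1$ and $R\ge16$, it is NP-hard to approximate coflow-level scheduling under TDWS within $2m(\ln R-\ln\ln R-1)$. This holds with weights in $\{1,R\}$, no release times, and disjoint chains.*

*Proof.* Take $n_j=\nu_j=1$, so that $\sigma_j=1/j$, and let $\ell=\lceil R/\ln R\rceil$. Give level $1$ weight $R$ and all other levels weight $1$.

By Lemma 5.2, $OPT/|X|$ is at most $(R+\ell-1)(\frac1{2m}+\eta)$ if the formula is satisfiable. Otherwise it is at least $(1-\eta)R(H_\ell-\eta)$. As $\eta\to0$, the ratio tends to

$$
\frac{2mH_\ell}{1+(\ell-1)/R}>\frac{2m(\ln R-\ln\ln R)}{1+1/\ln R}\ge2m(\ln R-\ln\ln R-1).\qquad∎
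$$

**Theorem 5.5.** *Assume $\mathrm{NP}\not\subseteq\mathrm{QP}$, and fix $\varepsilon>0$. Consider instances with TDWS, one core, disjoint chains and no release times. No polynomial-time algorithm approximates the makespan within $(1-\varepsilon)\ln n$, or the total weighted completion time within $(2-\varepsilon)\ln n$, for all large $n$.*

*Proof.* Fix a small rational $\eta$, and take $\ell=\lceil\ln^2M\rceil$ and $\nu_j=1$. Write $A_j=n_1+\dots+n_j$, and choose $n_1=1$ and $n_j=\lceil\eta A_{j-1}\rceil$. Then $\sigma_j=n_j/A_j\ge\eta/(1+\eta)$. From $A_j+\frac1\eta\le(1+\eta)(A_{j-1}+\frac1\eta)$ we get $A_\ell\le(1+\eta)^\ell/\eta$.

Here $c=O(\ell^3)$. So the reduction takes quasi-polynomial time, and $\ln|X|=O(\ln M\ln\ln M)=o(\ell)$. The number of coflows $n=|X|A_\ell$ therefore satisfies $\ln n\le(\eta+o(1))\ell$.

If the formula is satisfiable, the optimal makespan is at most $1+\eta$. Otherwise, for large $M$, at least $(1-\eta)|X|$ chains finish no earlier than

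$$
\frac{\eta\ell}{1+\eta}-\eta\ge(1-\eta)\ln n .
$$

This proves the first claim.

For the second claim, give the last coflow of each chain weight $W=A_\ell/\eta$ and all other coflows weight $1$. If the formula is satisfiable, then

$$
OPT/|X|\le W(\tfrac12+\eta)+A_\ell(1+\eta)\le W(\tfrac12+3\eta).
$$

Otherwise $OPT/|X|\ge W(1-\eta)^2\ln n$. ∎

The instances of Theorem 5.5 have a number of ports that is quasi-polynomial in $n$. The bounds are in terms of the number of coflows, not the length of the input.

**Corollary 5.6.** *The lower bounds of Theorems 5.3–5.5 for one core also hold, under the same assumptions, for flow-level scheduling on any fixed number $m$ of cores.*

*Proof.* Replace each link by $m$ sources and $m$ destinations. Replace each flow of size $d$ by an $m\times m$ block of flows of size $d$. This preserves TDWS.

A one-core schedule gives a flow-level schedule with the same completion times, in which core $h$ carries the $h$-th cyclic diagonal of every block. Conversely, take a flow-level schedule, and in each block average the rates of the $m$ flows that leave its first source. That source has total capacity $m$, so this gives a feasible one-core schedule with no larger completion times. The two optima are therefore equal. ∎

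## 6 Concluding Remarks

Under topology-dependent workloads, coflow-level scheduling in continuous time can be approximated without any dependence on depth. Assuming $\mathrm P\ne\mathrm{NP}$, the best ratio for fixed $m$ is $4m$ with topology-dependent weights, and asymptotically $2m\ln R$ with weight ratio $R$. Our algorithms use only one core, so using the others cannot improve these worst-case ratios. The other cores may still help when there are few ports, since the hard instances have many.

Two questions remain. For flow-level scheduling with $m\ge2$ under TDWS and TDW, we proved the lower bound $4-\varepsilon$ but did not determine the threshold. For coflow-level scheduling in slotted time under the same conditions, our bounds differ by an additive $O(\sqrt m)$.

## Appendix A: The Hypergraph Construction of Section 5

We use the standard form of Label Cover that follows from the PCP theorem and parallel repetition [21, 22]. For every $t\ge1$, a 3SAT formula of size $M$ can be turned in time $M^{O(t)}$ into the following data:

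- a biregular bipartite graph on $(U,V)$ in which the vertices of $U$ have degree $3^t$;
- an alphabet $\Sigma$ of size $7^t$ for $U$, and the alphabet $\mathbb F_2^t$ for $V$;
- a map $\pi_{uv}:\Sigma\to\mathbb F_2^t$ for each adjacent pair $u,v$.

A labeling satisfies $uv$ if $\pi_{uv}$ maps the label of $u$ to the label of $v$. If the formula is satisfiable, some labeling satisfies all pairs. Otherwise every labeling satisfies at most a $2^{-\Omega(t)}$ fraction.

*Proof of Lemma 5.1.* Choose $t=O(\log c)$ so that this fraction is at most $1/(4c^6)$. Identify the colors with $\mathbb F_2^{\log_2c}$. Let $\mathcal A$ be the set of affine maps from $\mathbb F_2^t$ to the colors. For uniform $h\in\mathcal A$, the values $h(y)$ are uniform and pairwise independent.

Put $X=V\times\mathcal A$, and let $X_u$ consist of the pairs $(v,h)$ with $v$ adjacent to $u$. For $\omega\in\Sigma$, the *$\omega$-color* of $(v,h)\in X_u$ is $h(\pi_{uv}(\omega))$.

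Let $g$ be the least multiple of $c$ above $2c^4\ln(7^tc)$. A $g$-tuple from some $X_u$ is an edge if, for every $\omega$, each $\omega$-color occupies at most a $\frac1c+\frac1{c^2}$ fraction of its positions. All edges can be listed in the stated time. Taking each of the $c$ translates $(v,h+\gamma)$ exactly $g/c$ times gives an edge through $(v,h)$.

*Completeness.* Given a labeling that satisfies all pairs, color $(v,h)$ by the value of $h$ at the label of $v$. The classes have equal size. On $X_u$ this is the $\omega$-coloring for the label $\omega$ of $u$, so property 1 holds.

*Soundness.* Let $S\subseteq X$ have density at least $1/c$. For $v\in V$, $y\in\mathbb F_2^t$ and a color $\gamma$, define

$$
b(v,y,\gamma)=\mathbb E_h\Big[\mathbf 1_S(v,h)\big(\mathbf 1[h(y)=\gamma]-\tfrac1c\big)\Big],\qquad\beta(v,y)=\max_\gamma|b(v,y,\gamma)| .
$$

For fixed $\gamma$, the functions $h\mapsto\mathbf 1[h(y)=\gamma]-\frac1c$ are orthogonal and have squared norm at most $1/c$. Bessel's inequality gives $\sum_yb(v,y,\gamma)^2\le1/c$. Summing over $\gamma$ gives $\sum_y\beta(v,y)^2\le1$.

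We may therefore label each $v$ at random so that $y$ has probability at least $\beta(v,y)^2$. Label each $u$ by an $\omega$ that attains

$$
\beta_u=\max_\omega\ \mathbb E_{v\sim u}\,\beta(v,\pi_{uv}(\omega)).
$$

By convexity, the expected fraction of satisfied pairs is at least $(\mathbb E_u\beta_u)^2$. Hence $\mathbb E_u\beta_u\le1/(2c^3)$.

Let $f_u$ be the density of $S$ in $X_u$. Biregularity gives $\mathbb E_uf_u\ge1/c$, and $f_u=0$ implies $\beta_u=0$. So some $u$ has $f_u>0$ and $\beta_u\le f_u/(2c^2)$.

For every $\omega$ and $\gamma$, a uniform element of $S\cap X_u$ has $\omega$-color $\gamma$ with probability at most

$$
\frac1c+\frac{\beta_u}{f_u}\le\frac1c+\frac1{2c^2}.
$$

Draw $g$ such elements independently. By Hoeffding's inequality and a union bound, they fail to form an edge with probability at most $7^tc\,e^{-g/(2c^4)}<1$. Thus $S$ contains an edge. ∎

## Appendix B: The Slotted Version of the Algorithm of Section 3

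*Proof of Theorem 3.5.* We may assume $m\le n$. Let $b=\lceil2\sqrt m\,\rceil$ and $\varepsilon=1/(10m)$. Write $\lceil t\rceil_b$ for the least multiple of $b$ that is at least $t$. Here $OPT$ is the slotted optimum, with completion times $C_k^*$. Lemma 3.1 still applies.

*Step 1: aligning the starts.* Let $e_a$ be the first time at which $a$ has been released and all its predecessors have finished. Run Algorithm 2 with one change. A target $a\preceq k$ must be unfinished and satisfy $t\ge\lceil e_a\rceil_b$, and $k$ spends nothing while it has no such target. Targets are also updated at the times $\lceil e_a\rceil_b$.

The schedule stays feasible. After interval $Q$, a minimal unfinished coflow waits at most $b$ and then finishes on its own budget within $O(1/\varepsilon)$ intervals. So the running time stays polynomial.

Fix $k$. Let $k_1=k$, and let $k_{i+1}$ be the predecessor of $k_i$ that finishes last. Stop at a coflow $k_h$ without predecessors. Every coflow needs at least one unit of time, so $h\le C_k^*$.

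Take $t<C_k$ with $\zeta_k(t)>0$, and let $i$ be the largest index such that $k_i$ is unfinished at time $t$. Then $t\ge e_{k_i}$, using (B2) for the release time. So $k$ has a target unless $t\in[e_{k_i},e_{k_i}+b)$. The times $t<C_k$ at which $\zeta_k(t)>0$ and $k$ has no target thus have measure at most $bC_k^*$.

Consequently (3) holds with $2b\,OPT$ subtracted from its left side. Since $\lceil C_k\rceil_b\le C_k+bC_k^*$, the argument of Theorem 3.3 gives

$$
\sum_kw_k\lceil C_k\rceil_b\le\big(4m(1+\varepsilon)+3b\big)OPT .
$$

*Step 2: rounding.* Cut time at $0$ and at all points $\lceil e_k\rceil_b$ and $\lceil C_k\rceil_b$. Each resulting block $J$ has integer length $|J|\ge b$. If $a\prec k$, every block used by $a$ precedes every block used by $k$. Let $y_{f,J}$ be the amount of flow $f$ sent in block $J$.

We round these amounts by the method of Beck and Fiala [23], which was applied to coflows in [8, 9]. Suppose that $F>0$ amounts are fractional, and keep the integral amounts fixed. Impose two kinds of equations on the others.

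- Preserve $\sum_Jy_{f,J}$ for each flow that has a fractional amount. Each such flow has at least two, so there are at most $F/2$ of these equations.
- Preserve the load of each port in each block if it involves at least five fractional amounts. There are at most $2F/5$ of these equations.

There are fewer than $F$ equations in total. So we can move within their solution space until another amount first reaches an integer. Repeat until all amounts are integers.

Zero amounts stay zero, and every flow keeps its total. The load of a port in a block changes only after it involves at most four fractional amounts, and each of those then changes by less than $1$. The final load is an integer, so it is at most $|J|+3$.

By the integral Birkhoff–von Neumann decomposition, block $J$ can be sent in $|J|+3$ slots. Give each block exactly that many slots and concatenate the blocks. No block starts earlier than before, so release times are respected. Coflow $k$ finishes by $(1+3/b)\lceil C_k\rceil_b$. The ratio is therefore at most

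$$
\Big(1+\frac3b\Big)\big(4m(1+\varepsilon)+3b\big)\le4m+12\sqrt m+13.\qquad∎
$$
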